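# Asymptotic Instance-Optimal Algorithms for Decentralized and Information-Constrained Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

The general theory of instance-optimal bandits and reinforcement learning assumes a single learner that sees every observation. In a cooperative multi-agent problem nobody does. We prove that instance-optimal algorithms still exist. The result covers every information constraint $\mathcal A$ that leaves the rewards public and permits restarts, and every decision space, provided each instance has a positive gap. We identify a complexity $\mathcal C_{\mathcal A}(f)$ such that every consistent algorithm obeying the constraint has asymptotic regret at least $\mathcal C_{\mathcal A}(f)\ln n$ on instance $f$. One algorithm obeying the constraint matches this bound on every instance of a countable class, on every instance of a compact class with gaps bounded below, and on almost every instance of any $\sigma$-compact class. This applies to tabular decentralized POMDPs without communication. For teams, the Graves–Lai constant can be zero while the true constant is positive. When messages cost more than a finite threshold, we compute the true constant exactly, as a linear program that involves only the agents' local marginals of $f$. When agents observe one another's actions, decentralization costs nothing.

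## 1 Introduction

A bandit or reinforcement learning (RL) algorithm is *instance-optimal* if no consistent algorithm has smaller asymptotic regret on any instance. Such algorithms go back to Lai and Robbins (1985) and Graves and Lai (1997). Dong and Ma (2022) develop the theory for general interactive decision making with finitely many decisions. Their regret bound is $\mathcal C(f)\ln n$, where the linear program $\mathcal C(f)$ describes the cheapest way to test $f$ against instances with other optimal decisions.

Dong and Ma stress that the existence of such an algorithm is not obvious, since different algorithms might be best on different instances. Their argument obtains existence from an explicit formula: the chain rule for KL divergence gives the lower bound, and a likelihood ratio test matches it.

This route is closed when no one holds all the data. Consider agents that share a reward but have private, correlated observations. No agent can compute the likelihood ratio, and passing on observations costs regret or messages. The underlying testing problem is distributed hypothesis testing (Ahlswede and Csiszár, 1986), for which, to our knowledge, no general single-letter formula is known. So neither the optimal constant nor the existence of an optimal algorithm follows from the present theory.

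We show that existence does not depend on having a formula. We treat an information constraint as an abstract set $\mathcal A$ of permitted procedures, and we determine the optimal regret constant $\mathcal C_{\mathcal A}(f)$ (Theorems 3.1 and 3.2). No condition on densities, moments or covering rates is used. The decision space may be infinite, and optimal decisions need not be unique.

The main idea is that a consistent algorithm is itself a test that can be read from the rewards. If the algorithm fails to earn more than a fixed decision, that is evidence that the decision is optimal. Combining runs of different lengths turns any competitor into one finite test that is just as efficient. Our algorithm then has three steps: it estimates the efficiency of a few finite tests, repeats the best one, and commits.

For teams we make the constant explicit in several regimes (Theorem 5.2).

- If agents see one another's actions, it equals the centralized Graves–Lai constant.
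- If each transmitted bit has a price above a finite threshold, it equals a new linear program in which a smaller divergence replaces KL.
- With no communication, and if each agent can affect the reward, it lies between these two programs. It is positive exactly when some alternative looks like $f$ to every individual agent under the optimal decision.

### 1.1 Additional Related Works

**Instance-optimal algorithms.** The pattern of estimating, testing and committing comes from Chernoff (1959), Graves and Lai (1997), Lattimore and Szepesvári (2017), and Dong and Ma (2022). Wagenmaker and Foster (2023) give non-asymptotic guarantees. Ramdas (2026b) characterizes when the optimal bound is attainable in bandits with independent arms, by converting optimal policies into two-arm e-processes and back. He also gives a class on which no policy attains the bound everywhere. Repeating bounded bets on finite blocks, and selecting a countable family of them, are techniques of Ram and Ramdas (2026), Ramdas (2026a), and Degenne and Serré (2026). The last paper applies them to bandit identification. All of these works have a single, fully informed learner.

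**Decentralized learning.** In multi-player bandits, collisions can carry messages (Boursier and Perchet, 2019), and the centralized constant is attainable (Wang et al., 2020). Liu and Sellke (2022) study gap-dependent tradeoffs when communication is excluded. Kao et al. (2022) bound the regret of hierarchical teams. We know of no earlier exact regret constant for teams with general correlated private observations.

**Distributed testing.** The divergence in our program is the zero-rate exponent of Han (1987) and Shalaby and Papamarcou (1992), extended to interaction by Katz et al. (2016). We need a converse that allows adaptive decisions and whose error term does not grow with the number of samples, because optimal decisions provide samples for free. We obtain it from an entropic form of reverse hypercontractivity (Mossel et al., 2013; Kamath, 2015), which we prove by a sequential coupling in the style of Marton (1996).

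## 2 Setup and Notations

**Additional notations.** We write $D_{\rm KL}$ and $D_{\rm TV}$ for KL divergence and total variation. We set $\inf\emptyset=\infty$, and $x/\infty=0$ and $x/0=\infty$ for finite $x\ge0$.

**Interactive decision making problems.** We use the framework of Foster et al. (2021). The decision space $\Pi$ and observation space $O$ are standard Borel, and the reward $R:O\to[0,1]$ is known. An instance $f$ is a Markov kernel: playing $\pi$ produces a fresh observation with law $f[\pi]$. Let $R_f(\pi)$ be the mean reward, and define

$$v_f=\sup_\pi R_f(\pi),\qquad \Delta(f,\pi)=v_f-R_f(\pi),\qquad d(f,g)=\sup_\pi D_{\rm TV}(f[\pi],g[\pi]).$$

Let $\Delta_{\min}(f)$ be the infimum of the positive gaps $\Delta(f,\pi)$, or $1$ if there are none. The true instance lies in a known class $\mathcal F$.

**Condition 1.** $\mathcal F$ is the union of $d$-compact sets $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and $\Delta_{\min}(f)>0$ for each $f\in\mathcal F$.

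The gap requirement is automatic for finite $\Pi$. It implies that an optimal decision exists.

**Information constraints.** An *experiment* $B$ is a possibly randomized procedure that interacts for a fixed number $\ell$ of rounds and outputs a *record*. The record is the information that is public at the end. It contains the $\ell$ rewards and a bounded nonnegative *charge*, such as a fee for messages. It need not contain the observations or even the decisions. Let $P_f^B$ be its law, and let

$$\mathrm{cost}_f(B)=\mathbb E_f\Big[\sum_{t=1}^{\ell}\Delta(f,\pi_t)+\text{charge}\Big].$$

Coupling round by round gives $D_{\rm TV}(P_f^B,P_g^B)\le \ell\, d(f,g)$. So the cost, and the mean of any bounded function of the record, are continuous in $f$. An *information constraint* is a set $\mathcal A$ of experiments.

**Condition 2.** For each $\pi$, $\mathcal A$ contains an experiment that plays $\pi$ once at no charge. Moreover, $\mathcal A$ is closed under restarts. That is, given finitely many members, any experiment that runs fresh copies of them in sequence, chooses each from the earlier records, outputs all the records and adds the charges is again in $\mathcal A$.

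The set of all experiments satisfies Condition 2, as do the teams of Section 5. So does differential privacy with respect to the non-reward part of each observation.

**Consistent algorithms and instance-optimality.** An *algorithm in $\mathcal A$* is a sequence of experiments $A_n\in\mathcal A$, where $A_n$ has $n$ rounds. Its regret is $\mathrm{Reg}_{f,n}=\mathrm{cost}_f(A_n)$, which is the usual regret when there are no charges. It is *consistent* if $\mathrm{Reg}_{f,n}=o(n^p)$ for all $p>0$ and $f\in\mathcal F$. It is *instance-optimal in $\mathcal A$* if it is consistent and, at every $f$, minimizes $\limsup_n\mathrm{Reg}_{f,n}/\ln n$ among consistent algorithms in $\mathcal A$.

## 3 Main Results

Conditions 1 and 2 are assumed throughout.

### 3.1 Complexity Measure and Regret Lower Bounds

Suppose $\Lambda$ assigns to each decision $a$ a compact set $\Lambda(a)$ of instances that must be ruled out before committing to $a$. The cost of one unit of public evidence against all of them is

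$$\mathcal C_{\mathcal A}(f;\Lambda)=\inf_{a:\,\Delta(f,a)=0}\ \inf_{B\in\mathcal A}\ \frac{\mathrm{cost}_f(B)}{\inf_{g\in\Lambda(a)}D_{\rm KL}(P_f^B\|P_g^B)}.\tag{1}$$

Our complexity measure is

$$\mathcal C_{\mathcal A}(f)=\sup_k\,\mathcal C_{\mathcal A}(f;\Lambda_k),\qquad \Lambda_k(a)=\{g\in\mathcal F_k:\Delta(g,a)\ge1/k\}.$$

**Theorem 3.1.** For every $f\in\mathcal F$, every consistent algorithm in $\mathcal A$ satisfies
$$\liminf_{n\to\infty}\frac{\mathrm{Reg}_{f,n}}{\ln n}\ge\mathcal C_{\mathcal A}(f).$$

Without a constraint, the record can be the whole history. The chain rule then turns (1) into the Graves–Lai program: minimize $\int\Delta(f,\pi)\,w(d\pi)$ over finite measures $w$, subject to $\int D_{\rm KL}(f[\pi]\|g[\pi])\,w(d\pi)\ge1$ on $\Lambda(a)$.

If $\mathcal F$ has compact closure, we also define $\overline{\mathcal C}_{\mathcal A}(f)=\mathcal C_{\mathcal A}(f;\overline\Lambda)$, where $\overline\Lambda(a)$ is the closure of $\{g\in\mathcal F:\Delta(g,a)>0\}$. This is the analogue of Dong and Ma's constant, which treats all alternatives at once.

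That constant is not a lower bound for every class, contrary to the statement of their Theorem 3.2. In the example of their Appendix B.5, $f$ is the only instance whose first arm has mean $0.5$, this arm is optimal, and their constant is positive. Pull the arm $\lceil\ln^3n\rceil$ times, commit to it if the average is within $(\ln n)^{-1/2}$ of $0.5$, and otherwise run UCB. By Hoeffding's inequality this algorithm is consistent and has vanishing regret on $f$. This is why we take the supremum over $k$ last.

### 3.2 Instance-Optimal Algorithms

A *certificate against $\Lambda$* is a triple $\tau=(a,B,Z)$. Here $a\in\Pi$, $B\in\mathcal A$, and the *score* $Z$ is a bounded function of the record such that
$$\mathbb E_g\,e^{Z}\le1\qquad\text{for all }g\in\Lambda(a).$$
Its *price* at $f$ is $p_\tau(f)=\mathrm{cost}_f(B)/\mathbb E_fZ$ if $a$ is optimal for $f$ and $\mathbb E_fZ>0$. Otherwise the price is $\infty$.

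The algorithm takes three inputs:

- finite menus $\mathcal M_k$ of certificates against $\Lambda_k$;
- strictly increasing integers $s_k$ that bound $|\mathcal M_k|$ and all lengths, charges and absolute scores in $\mathcal M_k$;
- a sequence $\pi^{(1)},\pi^{(2)},\dots$ containing an optimal decision of every $f\in\mathcal F$.

For the last input, take one optimal decision for each member of a countable dense subset of $\mathcal F$. This works because an optimal decision of $g$ has gap at most $2d(f,g)$ under $f$.

**Algorithm 1.** Let $L=\ln n$ and $\eta=L^{-1/8}$. Let $k$ be the largest index with $s_k\le\ln L$, and let $s=s_k$. For the finitely many $n$ at which the steps are undefined or do not fit in $n$ rounds, play a fixed decision.

> **Step 1: Selection.** Play each of $\pi^{(1)},\dots,\pi^{(s)}$ and each $a_\tau$, $\tau\in\mathcal M_k$, for $\lceil\sqrt L\rceil$ rounds. Let $\hat R$ denote the average rewards and $\hat v$ their maximum.
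>
> Run each $B_\tau$, of length $\ell_\tau$, $\lceil\sqrt L\rceil$ times. Let $\hat z_\tau$ be its average score. Let $\hat c_\tau$ be $\ell_\tau\hat v$ minus the average of (total reward $-$ charge).
>
> Call $\tau$ *eligible* if $\hat R(a_\tau)\ge\hat v-2\eta$ and $\hat z_\tau\ge1/(2s)$. Select an eligible $\tau$ minimizing $\hat c_\tau/\hat z_\tau$. If there is none, skip Step 2.
>
> **Step 2: Certification.** Run fresh copies of $B_\tau$ until their scores sum to at least $L$, or until $\lceil L^2\rceil$ copies have been run.
>
> **Step 3: Exploitation.** If the sum reached $L$, commit to $a_\tau$. Otherwise run UCB on $\pi^{(1)},\dots,\pi^{(s)}$.

Every choice depends only on records, so Algorithm 1 is in $\mathcal A$.

**Theorem 3.2.** Let $\mu$ be any Borel probability measure on $\mathcal F$. The inputs can be chosen so that Algorithm 1 has regret $O(\ln^3n)$ on every instance, and
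$$\limsup_{n\to\infty}\frac{\mathrm{Reg}_{f,n}}{\ln n}\le\mathcal C_{\mathcal A}(f)\qquad\text{for $\mu$-almost every }f.$$
If $\mathcal F$ has compact closure, the same limit superior is also at most $\overline{\mathcal C}_{\mathcal A}(f)$ for every $f\in\mathcal F$.

**Corollary 3.3.** At every $f$, $\mathcal C_{\mathcal A}(f)$ is the smallest regret constant of a consistent algorithm in $\mathcal A$. An instance-optimal algorithm in $\mathcal A$ exists if $\mathcal F$ is countable, or if $\mathcal F$ is compact and $\inf_f\Delta_{\min}(f)>0$.

*Proof.* The first claim follows by taking $\mu$ to be the point mass at $f$. In particular, $\mathcal C_{\mathcal A}$ does not depend on the choice of the sets $\mathcal F_k$. For countable $\mathcal F$, give every instance positive mass. In the compact case take $\mathcal F_k=\mathcal F$. Then $\Lambda_k=\overline\Lambda$ for large $k$. ∎

## 4 Proofs of the Main Results

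We repeatedly use the following consequence of data processing. For every event $E$,
$$D_{\rm KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{2}$$

### 4.1 Proof of Theorem 3.1

The usual change of measure meets two obstacles. The decisions may be missing from the record. Also, each horizon may have its own poorly separated alternatives, whereas (1) asks for one experiment that separates all of them.

Fix $k$, an optimal decision $a$ of $f$, and $\epsilon\in(0,1/2)$. Let $c=\liminf_n\mathrm{Reg}_{f,n}/\ln n$ and $\Lambda=\Lambda_k(a)$. We may assume that $c<\infty$ and $\Lambda\ne\emptyset$.

**Turning the algorithm into a test.** Let $B_N$ run $A_N$ and then play $a$ for $N$ rounds. Then $B_N\in\mathcal A$ and $\mathrm{cost}_f(B_N)=\mathrm{Reg}_{f,N}$. Let $E_N$ be the event that the total reward of the first half, minus that of the second, is at most $N/(2k)$. The record determines $E_N$.

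Under any instance $g$, this difference equals $N\Delta(g,a)-S+M$. Here $S=\sum_{t\le N}\Delta(g,\pi_t)\ge0$ has mean at most $\mathrm{Reg}_{g,N}$, and $M$ is a sum of $2N$ martingale differences, each with range of length one. The Azuma–Hoeffding inequality bounds each tail $\Pr(\pm M\ge xN)$ by $e^{-Nx^2}$. Together with Markov's inequality for $S$, this gives

$$\Pr\nolimits_f(E_N)\ge1-e^{-N/(4k^2)},\qquad \Pr\nolimits_g(E_N)\le\frac{4k\,\mathrm{Reg}_{g,N}}N+e^{-N/(16k^2)}\quad(g\in\Lambda).$$

Define
$$u_N(g)=\min\Big\{1,\ \frac{-\ln\Pr_g(E_N)}{\ln N}\Big\}.$$
Each $u_N:\Lambda\to[0,1]$ is continuous, and consistency gives $u_N\to1$ pointwise. By (2), for all large $N$,
$$D_{\rm KL}(P_f^{B_N}\|P_g^{B_N})\ge(u_N(g)-\epsilon)\ln N\qquad\text{for all }g\in\Lambda.\tag{3}$$

**Making the test uniform.** Keep only the infinitely many $N$ that satisfy (3) and $\mathrm{Reg}_{f,N}\le(c+\epsilon)\ln N$. By the Riesz representation theorem and dominated convergence, $u_N\to1$ weakly in $C(\Lambda)$. Mazur's lemma states that a weak limit is a norm limit of convex combinations. So there are finitely many weights $\lambda_N\ge0$, summing to one, with $\sum_N\lambda_Nu_N\ge1-\epsilon$ on all of $\Lambda$.

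Let $B$ consist of $\lceil T\lambda_N/\ln N\rceil$ independent copies of $B_N$ for each such $N$. KL divergence is additive over independent copies. Hence, as $T\to\infty$,
$$\inf_{g\in\Lambda}D_{\rm KL}(P_f^B\|P_g^B)\ge(1-2\epsilon)T,\qquad \mathrm{cost}_f(B)\le(c+\epsilon)T+O(1).$$
Thus $\mathcal C_{\mathcal A}(f;\Lambda_k)\le(c+\epsilon)/(1-2\epsilon)$. Let $\epsilon\to0$ and take the supremum over $k$. ∎

### 4.2 Proof of Theorem 3.2

The first lemma shows that countably many certificates serve all instances.

**Lemma 4.1.** If every $\Lambda(a)$ is compact, there is a countable family of certificates against $\Lambda$ with $\inf_\tau p_\tau(f)\le\mathcal C_{\mathcal A}(f;\Lambda)$ for all $f\in\mathcal F$.

*Proof.* Fix $f$, an optimal $a$, an experiment $B\in\mathcal A$, and $0<I<\inf_{g\in\Lambda(a)}D_{\rm KL}(P_f^B\|P_g^B)$. The Donsker–Varadhan formula states that $D_{\rm KL}(P\|Q)=\sup_Z(\mathbb E_PZ-\ln\mathbb E_Qe^Z)$ over bounded measurable $Z$. So each $g\in\Lambda(a)$ has a bounded $Z_g$ with $\mathbb E_ge^{Z_g}<1$ and $\mathbb E_fZ_g>I$. The first inequality persists near $g$. By compactness, finitely many of these functions, $Z_1,\dots,Z_J$, serve all of $\Lambda(a)$. Put $Z_0\equiv I$.

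Run $B$ independently $T$ times, with records $y_1,\dots,y_T$, and use the score
$$Z=\min_{0\le j\le J}\sum_{t\le T}Z_j(y_t).$$
Then $\mathbb E_ge^Z\le1$ on $\Lambda(a)$. The law of large numbers and bounded convergence give $\mathbb E_fZ/T\to I$. So the prices tend to $\mathrm{cost}_f(B)/I$. This proves the claimed inequality for the family of all certificates.

Let $\mathcal F^\gamma=\{f\in\mathcal F:\Delta_{\min}(f)\ge\gamma\}$. Two members of $\mathcal F^\gamma$ at distance less than $\gamma/2$ have the same optimal decisions. Hence each set $\{f\in\mathcal F^\gamma:p_\tau(f)<q\}$ is relatively open. As $\mathcal F^\gamma$ is a separable metric space, countably many $\tau$ give the same union as all $\tau$. Collect these certificates over all positive rational $\gamma$ and $q$. ∎

The second lemma analyzes the algorithm for arbitrary menus. Define
$$p_k^\star(f)=\inf\{p_\tau(f):\tau\in\mathcal M_k,\ \mathbb E_fZ_\tau\ge1/s_k\}.$$

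**Lemma 4.2.** On every $f\in\mathcal F$, Algorithm 1 has regret $O(\ln^3n)$, and $\limsup_n\mathrm{Reg}_{f,n}/\ln n\le\limsup_kp_k^\star(f)$.

*Proof.* The index $k$ tends to infinity with $n$. Take $n$ so large that $f\in\mathcal F_k$, that $\Delta_{\min}(f)>\max\{1/k,4\eta\}$, and that one of $\pi^{(1)},\dots,\pi^{(s)}$ is optimal.

Step 1 costs $O(s^2\sqrt L)=o(L)$. Step 2 always costs $O(sL^2)$. If UCB is run, it costs $O(sL)$ (Auer et al., 2002). If the selected $a_\tau$ is suboptimal, then $f\in\Lambda_k(a_\tau)$, so the exponential of the running score is a nonnegative supermartingale. By Ville's inequality it reaches $e^L=n$ with probability at most $1/n$. Wrong commitments therefore contribute at most $1$. This proves the first claim.

For the second claim we may assume that $p_k^\star(f)$ is eventually bounded. Step 1 forms at most $4s$ averages of variables with range at most $2s$. By Hoeffding's inequality, they are all within $\eta$ of their means, except with probability
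$$8s\exp\big(-L^{1/4}/(2s^2)\big)=o(L^{-3}).$$
Apart from wrong commitments, which are already counted, this exceptional event contributes $o(1)$.

Condition on an outcome of Step 1 outside it, and write $c_\tau=\mathrm{cost}_f(B_\tau)\le2s$ and $z_\tau=\mathbb E_fZ_\tau$. Then $|\hat v-v_f|\le\eta$, and for large $n$:

- every $\tau$ with $a_\tau$ optimal and $z_\tau\ge1/s$ is eligible;
- every eligible $\tau$ has $\Delta(f,a_\tau)\le4\eta$, so $a_\tau$ is optimal;
- every eligible $\tau$ has $z_\tau\ge1/(3s)$ and $|\hat c_\tau/\hat z_\tau-c_\tau/z_\tau|=O(s^3\eta)=o(1)$.

So the selected certificate has price at most $p_k^\star(f)+o(1)$.

Let $T$ be the number of copies run in Step 2. The final score is at most $L+s$, so Wald's identity gives $\mathbb ET\le(L+s)/z_\tau$. The cost of Step 2 is therefore
$$c_\tau\,\mathbb ET\le(p_k^\star(f)+o(1))(L+s).$$
By Markov's inequality, UCB is run with probability at most $\mathbb ET/L^2=O(s/L)$. It contributes $O(s^2)=o(L)$. ∎

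*Proof of Theorem 3.2.* List the certificates that Lemma 4.1 provides for $\Lambda_k$, and let $p_k(f)\le\mathcal C_{\mathcal A}(f)$ be the infimum of their prices. Prices are Borel functions, so $p_k$ is Borel.

Consider the set of $f$ with $p_k(f)<\infty$ for which none of the first $J$ certificates has both price at most $p_k(f)+1/k$ and mean score at least $1/J$. This set decreases to $\emptyset$ as $J\to\infty$. Choose $J_k$ so that its $\mu$-measure is at most $2^{-k}$. Put the first $J_k$ certificates in $\mathcal M_k$, and take $s_k\ge J_k$. The Borel–Cantelli lemma gives $\limsup_kp_k^\star(f)\le\mathcal C_{\mathcal A}(f)$ for $\mu$-almost every $f$.

If $\mathcal F$ has compact closure, also put in $\mathcal M_k$ the first $k$ certificates that Lemma 4.1 provides for $\overline\Lambda$, enlarging $s_k$ as needed. They are valid because $\Lambda_k(a)\subseteq\overline\Lambda(a)$. Then $\limsup_kp_k^\star(f)\le\overline{\mathcal C}_{\mathcal A}(f)$ for every $f$. Lemma 4.2 completes the proof. ∎

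## 5 Instantiation on Decentralized Teams

There are $m$ agents, and an observation is $o=(u,x^1,\dots,x^m)$. Everyone sees the public signal $u$, which determines the reward. Only agent $i$ sees $x^i$. A decision is a tuple in $\Pi=\Pi_1\times\dots\times\Pi_m$, with every $|\Pi_i|\ge2$. We consider three constraints, each allowing shared and private randomness.

- **No communication ($\mathcal A_{\rm dec}$).** Agent $i$ chooses its component from the past public signals and its own past private signals. The record consists of the public signals.
- **Observed actions ($\mathcal A_{\rm act}$).** In addition, past decisions are seen by everyone and are part of the record.
- **Priced messages ($\mathcal A_\kappa$).** A coordinator uses the record so far either to choose a decision or to ask a specified agent for one bit. The reply may depend on the record and that agent's private signals. The record consists of decisions, public signals and replies. Each bit is charged $\kappa>0$.

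All three satisfy Condition 2, because every participant knows the record. We write $\mathcal C_{\rm dec}$, $\mathcal C_{\rm act}$ and $\mathcal C_\kappa$ for their complexities.

Episodic decentralized POMDPs are a special case: a round is an episode and $\Pi_i$ is the set of agent $i$'s local policies.

**Corollary 5.1.** Let $\mathcal F$ be the class of episodic decentralized POMDPs with a commonly observed reward, a fixed horizon, and fixed finite sets of agents, states, actions, observations and reward values. Under each of the three constraints, one consistent algorithm attains the optimal regret constant at Lebesgue-almost every parameter. For each $\gamma>0$, the subclass with $\Delta_{\min}\ge\gamma$ has an algorithm that is optimal at every instance.

*Proof.* The set $\Pi$ is finite, $\mathcal F$ is a continuous image of a compact parameter set, and the subclass is closed. Apply Theorem 3.2 and Corollary 3.3. ∎

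To compute the constants we add a positivity condition.

**Condition 3.** $\Pi$ and $O$ are finite, and there is $\delta>0$ with $g[\pi](o)\ge\delta$ for all $g\in\mathcal F$, $\pi$ and $o$.

The *local marginals* of a law on $O$ are the laws of $(u,x^i)$ for $i=1,\dots,m$. Define
$$D_{\rm loc}(P\|Q)=\min\{D_{\rm KL}(P'\|Q):P'\text{ has the same local marginals as }P\}.$$
This is the exponent of the event that data drawn from $Q$ look like $P$ to each agent separately. It is at most $D_{\rm KL}(P\|Q)$. For $f$ with unique optimal decision $a$, let
$$V_{\rm loc}(f)=\sup_k\ \inf_{w\in\mathbb R_+^\Pi}\Big\{\sum_\pi w_\pi\Delta(f,\pi)\ :\ \sum_\pi w_\pi D_{\rm loc}(f[\pi]\|g[\pi])\ge1\ \ \forall g\in\Lambda_k(a)\Big\}.\tag{4}$$
Let $V_{\rm KL}(f)$ be the same expression with $D_{\rm KL}$. This is the centralized constant.

**Theorem 5.2.** Assume Condition 3, and let $f\in\mathcal F$ have a unique optimal decision $a$.

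(a) $\mathcal C_{\rm act}(f)=V_{\rm KL}(f)$.

(b) There is $\kappa_0(f)\in(0,\infty)$ such that, with $\theta=\min\{1,\kappa/\kappa_0(f)\}$,
$$(1-\theta)V_{\rm KL}(f)+\theta V_{\rm loc}(f)\le\mathcal C_\kappa(f)\le V_{\rm loc}(f).$$
In particular, $\mathcal C_\kappa(f)=V_{\rm loc}(f)$ for all $\kappa\ge\kappa_0(f)$.

(c) Suppose that for each agent $i$ some decision $b_i$ differs from $a$ only in coordinate $i$ and satisfies $R_g(b_i)\ne R_g(a)$ for all $g\in\mathcal F$. Then $V_{\rm KL}(f)\le\mathcal C_{\rm dec}(f)\le V_{\rm loc}(f)$. Moreover, $\mathcal C_{\rm dec}(f)>0$ if and only if there is $g\in\mathcal F$ with $\Delta(g,a)>0$ such that $g[a]$ and $f[a]$ have the same local marginals.

The proof is deferred to Appendix A. We note three consequences.

**Communication has a threshold at $\ln n$ bits.** Apply Theorem 3.1 at price $\kappa_0(f)$. A consistent team with priced messages can bring its regret constant, excluding charges, below $V_{\rm loc}(f)$ only by sending $\Omega(\ln n)$ bits in expectation. Comparing the two prices also shows that, for $\kappa>\kappa_0(f)$, an optimal team sends $o(\ln n)$ bits.

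**Decentralization is free for conditionally independent signals.** Suppose the private signals are independent given $u$ under every instance and decision. For $P=f[\pi]$ and $Q=g[\pi]$, the function $\ln(P/Q)$ is then a sum of local terms. So every feasible $P'$ has $D_{\rm KL}(P'\|Q)=D_{\rm KL}(P'\|P)+D_{\rm KL}(P\|Q)$. Hence $V_{\rm loc}=V_{\rm KL}$, and the bounds in the theorem coincide.

**The Graves–Lai constant can be unattainable.** Take two agents, each with two actions and one uniform private bit, and let $\mathcal F=\{f,g\}$. The bits are independent under $f$ and agree with probability $3/4$ under $g$. The public signal is a Bernoulli reward, independent of the bits. Its means at decisions $00,01,10,11$ are $(0.6,0.3,0.2,0.1)$ under $f$ and $(0.6,0.3,0.2,0.9)$ under $g$. Then $V_{\rm KL}(f)=0$, while $V_{\rm loc}(f)=0.5/(0.8\ln9)$ and $\mathcal C_{\rm dec}(f)>0$.

## 6 Conclusion

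Public rewards and the freedom to restart are enough for instance-optimality, within the limits stated in Theorem 3.2. The optimal constant remains a cost of testing, but it need not be the Graves–Lai constant. Three questions remain open.

1. We have no closed form for $\mathcal C_{\rm dec}$, or for $\mathcal C_\kappa$ at small prices. Can they be computed to a given accuracy?
2. Can the null set in Corollary 5.1 be removed?
3. Our guarantees are asymptotic, and the menus come from a compactness argument. For which constraints are there efficient algorithms with useful finite-time bounds?

## A Proof of Theorem 5.2

Fix $k$ and let $\Lambda=\Lambda_k(a)$. We may assume that $\Lambda\ne\emptyset$, since otherwise all level-$k$ quantities are zero. Write $V_{{\rm loc},k}$ and $V_{{\rm KL},k}$ for the inner values in (4), and $\langle w,\Delta\rangle=\sum_\pi w_\pi\Delta(f,\pi)$. We prove the bounds at level $k$ and then let $k\to\infty$.

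For an experiment $B$, let $w_\pi$ be the expected number of plays of $\pi$ under $f$, and let $I=\inf_{g\in\Lambda}D_{\rm KL}(P_f^B\|P_g^B)$. Data processing and the chain rule give $I\le\sum_\pi w_\pi D_{\rm KL}(f[\pi]\|g[\pi])$ for $g\in\Lambda$. By homogeneity,
$$\langle w,\Delta\rangle\ge V_{{\rm KL},k}\,I.\tag{5}$$
So $V_{\rm KL}(f)$ is a lower bound under all three constraints.

We also note that $V_{\rm loc}(f)<\infty$. The reward is a function of $u$, so data processing and Pinsker's inequality give $D_{\rm loc}(f[\pi]\|g[\pi])\ge2(R_f(\pi)-R_g(\pi))^2$. For $g\in\Lambda$, the mean rewards differ by at least $\Delta_{\min}(f)/2$, either at $a$ or at an optimal decision of $g$. Hence $w\equiv2/\Delta_{\min}(f)^2$ is feasible in (4) for every $k$.

### A.1 Upper Bounds

Take $w$ feasible for the relevant program. Each experiment below begins by playing every $\pi$ exactly $\lceil Tw_\pi\rceil$ times, at cost $T\langle w,\Delta\rangle+O(1)$. We let $T\to\infty$.

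**Observed actions.** The agents use pulse-position coding, as in Verdú (1990). Each agent in turn gets a window with one round for each possible value of its private data from the first phase. Everyone plays $a$, except that this agent deviates in the one round that indexes its data. The extra cost is at most $m$. The record now determines all observations of the first phase, so $I\ge T$. This proves (a).

**Priced messages.** Each agent sends one bit. It says yes if, for every $\pi$ with $w_\pi>0$, its empirical local marginal is within total variation $\xi$ of that of $f[\pi]$. Let $Y$ be the event that all say yes. For fixed $\xi>0$, $\Pr_f(Y^c)$ is exponentially small in $T$.

The method of types (Cover and Thomas, 2006, Theorem 11.4.1) states that the empirical law of $N$ samples from $Q$ lies in a set $\Gamma$ with probability at most
$$(N+1)^{|O|}\exp\Big(-N\inf_{P'\in\Gamma}D_{\rm KL}(P'\|Q)\Big).$$
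As $\xi\downarrow0$, the compact set of laws whose local marginals are within $\xi$ decreases to the feasible set in the definition of $D_{\rm loc}$. Moreover, $D_{\rm KL}(P'\|Q)$ is uniformly continuous on $\{Q\ge\delta\}$. So for each $\epsilon>0$ we can choose $\xi$ such that, for large $T$,
$$\Pr\nolimits_g(Y)\le e^{-(1-\epsilon)T}\qquad\text{for all }g\in\Lambda.$$
By (2), $I\ge(1-\epsilon-o(1))T$. The charge is $m\kappa$. This proves the upper bound in (b).

**No communication.** Let $\zeta=\min_i\min_{g\in\Lambda}|R_g(b_i)-R_g(a)|$, which is positive by compactness. Replace the messages by windows $0,1,\dots,m$ of $\lceil T^2\rceil$ rounds each. The team plays $a$ throughout, except that agent $i$ changes the decision to $b_i$ during window $i$ if its answer is no. The extra expected cost under $f$ is $o(1)$.

Let $Y'$ be the public event that every window's average reward is within $\zeta/2$ of that of window $0$. By Hoeffding's inequality, $\Pr_f(Y')\to1$, and
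$$\Pr\nolimits_g(Y')\le\Pr\nolimits_g(Y)+2e^{-T^2\zeta^2/4}\qquad\text{for all }g\in\Lambda.$$
Applying (2) to $Y'$ proves the upper bound in (c).

### A.2 A Coupling Lemma

Let $X=X_1\times\dots\times X_m$ be the set of tuples of private signals. For $x\in X^\ell$, let $x^i$ denote agent $i$'s whole sequence. The constant in the next lemma does not depend on $\ell$.

**Lemma A.1.** Let $\Phi=\bigotimes_t\Phi_t$ and $\Psi=\bigotimes_t\Psi_t$ be laws on $X^\ell$. Suppose that $\Phi_t$ and $\Psi_t$ have the same $m$ marginals, and that $\Psi_t\ge\beta>0$ pointwise. For every law $\rho$ on $X^\ell$ there is a law $\rho'$ under which each $x^i$ has the same law as under $\rho$, and
$$D_{\rm KL}(\rho'\|\Psi)\le K\,D_{\rm KL}(\rho\|\Phi),\qquad K=m^2/\beta^3.$$

*Proof.* First consider one coordinate $t$ and arbitrary target marginals $\nu_1,\dots,\nu_m$. Put
$$r=\sum_iD_{\rm TV}(\nu_i,\Psi_t^i),\qquad e=\bigotimes_i\nu_i-\bigotimes_i\Psi_t^i.$$
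Then $\|e\|_\infty\le r$ and $\|e\|_1\le2r$.

If $r\le\beta$, then $\nu=\Psi_t+e$ is a probability law with marginals $\nu_i$. Bounding KL by $\chi^2$ gives $D_{\rm KL}(\nu\|\Psi_t)\le2r^2/\beta$. If $r>\beta$, take $\nu=\bigotimes_i\nu_i$, for which $D_{\rm KL}(\nu\|\Psi_t)\le\ln(1/\beta)\le r^2/\beta^3$. In both cases, the Pinsker and Cauchy–Schwarz inequalities give
$$D_{\rm KL}(\nu\|\Psi_t)\le\frac{2r^2}{\beta^3}\le\frac m{\beta^3}\sum_iD_{\rm KL}(\nu_i\|\Psi_t^i).$$

Now let $\rho^i$ be the law of $x^i$ under $\rho$. Build $\rho'$ one coordinate at a time, using this coupling with $\nu_i=\rho^i(\cdot\mid x^i_{<t})$. Then $x^i$ has law $\rho^i$ under $\rho'$. The chain rule gives
$$D_{\rm KL}(\rho'\|\Psi)\le\frac m{\beta^3}\sum_iD_{\rm KL}(\rho^i\|\Psi^i).$$
Finally $\Psi^i=\Phi^i$, so each term of the sum is at most $D_{\rm KL}(\rho\|\Phi)$. ∎

We combine the lemma with Jensen's inequality in the form
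$$\ln\mathbb E_\Psi e^{\varphi}\ge\mathbb E_{\rho'}\varphi-D_{\rm KL}(\rho'\|\Psi).\tag{6}$$
If $\varphi(x)=\sum_i\varphi_i(x^i)$, with $-\infty$ allowed as a value, then $\mathbb E_{\rho'}\varphi=\mathbb E_\rho\varphi$.

### A.3 Lower Bound with Priced Messages

**Lemma A.2.** There is $K<\infty$, depending only on $f$ and $\delta$, with the following property. If $B\in\mathcal A_\kappa$ has expected play counts $w$ and sends $b$ bits in expectation under $f$, then for every $g\in\mathcal F$,
$$D_{\rm KL}(P_f^B\|P_g^B)\le\sum_\pi w_\pi D_{\rm loc}(f[\pi]\|g[\pi])+Kb.$$

*Proof.* Revealing the random seeds can only increase the left side, and the right side is an average over seeds. So we may assume that $B$ is deterministic.

Let $h_\pi$ be the unique minimizer in $D_{\rm loc}(f[\pi]\|g[\pi])$. It is positive, because the feasible point $f[\pi]$ is positive and $z\ln z$ has slope $-\infty$ at zero. It depends continuously on $g[\pi]$, which ranges in the compact set $\{Q\ge\delta\}$. So $h_\pi\ge\beta$ for some $\beta>0$ independent of $g$ and $\pi$. The Lagrange conditions give functions $\alpha_{\pi,i}$ with
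$$\ln\frac{h_\pi(o)}{g[\pi](o)}=\sum_i\alpha_{\pi,i}(u,x^i).$$
Since $h_\pi$ and $f[\pi]$ have the same local marginals, this sum has mean $D_{\rm loc}(f[\pi]\|g[\pi])$ under $f[\pi]$.

Fix a possible record $y$, with decisions $\pi_t$, public signals $u_t$, and $b(y)$ bits. Each reply depends on the earlier record and on one agent's signals. So the private data compatible with $y$ form a product set $S=S_1\times\dots\times S_m$. Define
$$q(y)=\prod_tf[\pi_t](u_t),\qquad\Phi=\bigotimes_tf[\pi_t](\cdot\mid u_t),\qquad\Psi=\bigotimes_th_{\pi_t}(\cdot\mid u_t),$$
and $\alpha(x)=\sum_{t,i}\alpha_{\pi_t,i}(u_t,x_t^i)$. Then
$$P_f^B(y)=q(y)\,\Phi(S),\qquad P_g^B(y)=q(y)\,\mathbb E_\Psi[\mathbf 1_Se^{-\alpha}].$$

Let $\rho=\Phi(\cdot\mid S)$. This is the law of the private data given $y$ under $f$, and $D_{\rm KL}(\rho\|\Phi)=\ln(1/\Phi(S))$. Apply Lemma A.1 and (6) to $\varphi=\ln\mathbf 1_S-\alpha$, which is a sum of single-agent terms. Since $\ln\Phi(S)\le0$, we obtain
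$$\ln\frac{P_f^B(y)}{P_g^B(y)}\le\mathbb E_f[\alpha\mid y]+K\ln\frac1{\Phi(S)}.$$

Average over $y$ under $f$. Each $\pi_t$ is chosen before its observation, so the first term averages to $\sum_\pi w_\pi D_{\rm loc}(f[\pi]\|g[\pi])$. For the second, $q(y)2^{-b(y)}$ is the probability of $y$ when the replies are replaced by fair coins, so these numbers sum to at most one. Jensen's inequality then gives $\mathbb E_f\ln\big(2^{-b(y)}/\Phi(S)\big)\le0$. Hence $\mathbb E_f\ln(1/\Phi(S))\le b\ln2\le b$. ∎

Lemma A.2 and homogeneity give $\langle w,\Delta\rangle\ge V_{{\rm loc},k}(I-Kb)$. Set $\kappa_0=1+KV_{\rm loc}(f)$. Then
$$\langle w,\Delta\rangle+\kappa_0b\ge V_{{\rm loc},k}\,I.$$
Add $\theta$ times this inequality to $1-\theta$ times (5). Since $\kappa\ge\theta\kappa_0$,
$$\mathrm{cost}_f(B)=\langle w,\Delta\rangle+\kappa b\ge\big((1-\theta)V_{{\rm KL},k}+\theta V_{{\rm loc},k}\big)\,I.$$
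This completes the proof of (b).

### A.4 Positivity without Communication

Suppose first that no instance $g$ as in (c) exists. Then $g\mapsto D_{\rm loc}(f[a]\|g[a])$ is continuous and positive on each compact set $\Lambda_k(a)$. A large weight on $a$ alone is feasible in (4), so $\mathcal C_{\rm dec}(f)\le V_{\rm loc}(f)=0$.

Now suppose that such a $g$ exists. It belongs to $\Lambda_k(a)$ for large $k$. Let $B\in\mathcal A_{\rm dec}$, and let $N$ count the pairs (agent, round) at which the agent departs from its component of $a$. With $K=m^2/\delta^3$, we claim that
$$D_{\rm KL}(P_f^B\|P_g^B)\le(K+1)\ln(1/\delta)\,\mathbb E_fN.\tag{7}$$

As before, we may assume that $B$ is deterministic. Given the record $y=(u_t)_t$, agent $i$'s actions depend only on $x^i$, so $N$ is a sum of single-agent terms. Define
$$q(y)=\prod_tf[a](u_t),\qquad\Phi=\bigotimes_tf[a](\cdot\mid u_t),\qquad\Psi=\bigotimes_tg[a](\cdot\mid u_t).$$
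These laws satisfy the hypotheses of Lemma A.1 with $\beta=\delta$. Replacing a decision by $a$ changes the probability of an observation by a factor between $\delta$ and $1/\delta$. Therefore
$$\Pr\nolimits_f(y,x)\le q(y)\Phi(x)\,\delta^{-N},\qquad\Pr\nolimits_g(y,x)\ge q(y)\Psi(x)\,\delta^{N}.$$

Let $\rho$ be the law of $x$ given $y$ under $f$, and let $W=P_f^B(y)/q(y)$. The first inequality gives $D_{\rm KL}(\rho\|\Phi)\le\ln(1/\delta)\,\mathbb E_\rho N-\ln W$. The second, with Lemma A.1 and (6) for $\varphi=N\ln\delta$, then gives
$$\ln\frac{P_f^B(y)}{P_g^B(y)}\le(K+1)\ln(1/\delta)\,\mathbb E_\rho N-(K-1)\ln W.$$
Since $\mathbb E_f\ln W=D_{\rm KL}(P_f^B\|q)\ge0$, averaging over $y$ proves (7).

Finally, $a$ is the only optimal decision, so $\mathbb E_fN\le m\,\mathrm{cost}_f(B)/\Delta_{\min}(f)$. Substituting (7) into (1) gives
$$\mathcal C_{\rm dec}(f)\ge\frac{\Delta_{\min}(f)}{m(K+1)\ln(1/\delta)}>0.$$
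This completes the proof of Theorem 5.2. ∎
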